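# A Short Proof for the Training-Efficient Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features can be compressed before training by a randomized subspace embedding. The main theorem of [Chen *et al.*, 2015] states that $l$ compressed features approximate an $n\times n$ shift-invariant kernel matrix within $O(n/l)$ in spectral norm. In this paper, we prove this theorem by evaluating one Gaussian integral in two orders. The proof uses no matrix concentration inequality, singular value estimate, Gaussian comparison theorem or net. It gives explicit absolute constants for every number of power iterations. A variant of the argument covers the Hadamard version of the algorithm and removes a logarithmic factor from its analysis.

## 1 Introduction

Kernel methods on $n$ data points work with an $n\times n$ matrix $K$, which is expensive when $n$ is large. Random features [Rahimi and Recht, 2007] replace $K$ by $FF^T$, where $F\in\mathbb R^{n\times d}$, at a spectral error of $O(n/\sqrt d)$. The training-efficient feature map (TEFM) of [Chen *et al.*, 2015] compresses $F$ further to $G\in\mathbb R^{n\times l}$. Its main guarantee, Theorem 1 of that paper, is that $\|K-GG^T\|=O(n/l)$ when $d=\Omega(l^2)$.

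The original proof, however, rests on substantial random matrix theory. The sampling error is bounded by an intrinsic-dimension matrix Bernstein inequality [Tropp, 2015]. The compression error is bounded by the structural theorem and the Gaussian pseudoinverse estimates of [Halko *et al.*, 2011]. This leaves a factor that depends on $d$ and is treated as small.

In this paper, we show that these tools can be avoided. Our contributions are the following:

- First, we bound the compression error by a direct calculation with one auxiliary Gaussian vector (Proposition 2).
- Second, we deduce the main theorem for both standard Fourier feature maps and any number of power iterations, with absolute constants and a smaller failure probability (Theorem 1).
- Third, as a supplement, we prove the companion theorem for the Hadamard embedding without the logarithm that the original analysis treats as a constant (Theorem 2).

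Section 2 reviews earlier work. Section 3 gives the algorithms and proofs, followed by a comparison with other proofs. Section 4 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preccurlyeq$ for the positive semidefinite order. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables.

## 2 Related Work

In this section, we recall the feature maps and then discuss the known ways to analyze their compression.

### 2.1 Random Feature Maps for Shift-Invariant Kernels

Let $K_{ij}=k(x_i-x_j)$, where $k$ is real, continuous and positive definite, with $k(0)=1$. By Bochner's theorem, $k(x)=\mathbb E\cos(\omega^Tx)$ for a random frequency $\omega$. Following [Rahimi and Recht, 2007], row $i$ of $F\in\mathbb R^{n\times d}$ is either

$$\sqrt{2/d}\,\big(\cos\omega_j^Tx_i,\ \sin\omega_j^Tx_i\big)_{j\le d/2}\qquad\text{or}\qquad\sqrt{2/d}\,\big(\cos(\omega_j^Tx_i+b_j)\big)_{j\le d}.\tag{1}$$

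Here the $\omega_j$ are copies of $\omega$, the $b_j$ are uniform on $[0,2\pi]$, and all are independent. In both cases, grouping the columns by frequency gives $a\le d$ independent matrices $Z_j\succcurlyeq0$ with

$$FF^T=\sum_{j=1}^aZ_j,\qquad \mathbb E\,FF^T=K,\qquad \operatorname{Tr}Z_j\le \frac{2n}{d}.\tag{2}$$

In particular, $\|F\|_F^2\le2n$. Theorem 1 uses nothing else about the kernel.

### 2.2 Subspace Embedding

For $\Theta\in\mathbb R^{n\times l}$ with $l<d$, the compression error is governed by

$$\rho=\max\{\|Fv\|:\ \|v\|=1,\ \Theta^TFv=0\}.\tag{3}$$

This is the radius of a section of an ellipsoid. For Gaussian $\Theta$, the order $\rho^2=O(\|F\|_F^2/l)$ is known. It is a case of Milman's low $M^*$ estimate, in the sharp form of [Pajor and Tomczak-Jaegermann, 1986; Gordon, 1988]. A small-ball proof is given in [Mendelson, 2013]. Our contribution to this estimate is a shorter proof.

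Finer bounds, which reflect the decay of the singular values, come from splitting the spectrum and inverting a Gaussian block [Halko *et al.*, 2011; Hinrichs *et al.*, 2021; Guédon *et al.*, 2026]. The sharp bounds of [Epperly and Webber, 2026] concern the Frobenius norm.

Two earlier ideas are closest to ours. The volume ratio argument of [Szarek, 1978] controls the radius of a random section by integrating a high power of a norm and exchanging integrals. The PAC-Bayesian method [Audibert and Catoni, 2011; Oliveira, 2013; Zhivotovskiy, 2021] replaces a net by an average over an auxiliary random vector. We also average over an auxiliary vector, with a weight chosen so that the integral over $\Theta$ cancels it. We are not aware of this particular calculation in earlier work.

## 3 Training-Efficient Feature Map

In this section, we state the algorithms and prove the approximation bounds. We then record the consequence for learning and compare the proofs.

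### 3.1 Methods and Algorithms

Both algorithms are due to [Chen *et al.*, 2015]. As in that paper, we assume $n>d>l\ge1$.

**Algorithm 1 (TEFM-G).** Given an integer $q\ge0$:

1. Build $F$ by Eq. (1).
2. Independently draw a standard Gaussian $\Theta\in\mathbb R^{n\times l}$.
3. Compute $Y=(F^TF)^qF^T\Theta$.
4. Factor $Y=QR$, where $Q\in\mathbb R^{d\times l}$ has orthonormal columns.
5. Return $G=FQ$.

**Algorithm 2 (TEFM-S).** Run Algorithm 1 with $q=0$ and $\Theta=DHS$. Here $D$ is diagonal with independent uniform signs, and $H$ is the $\pm1$ Walsh–Hadamard matrix. The matrix $S$ selects $l$ distinct columns uniformly, independently of $D$. If necessary, $F$ is padded with zero rows so that $n$ is a power of two. The scaling of $\Theta$ is immaterial.

### 3.2 Kernel Approximation Analysis

We first prove two propositions. The first disposes of the power iterations, using the classical fact that the power method never decreases a Rayleigh quotient.

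**Proposition 1.** *For every $F$, $\Theta$ and $q\ge0$, we have $\|FF^T-GG^T\|\le\rho^2$.*

*Proof.* The left side is $\|F(I-QQ^T)\|^2$, so it equals $\|Fv\|^2$ for some unit vector $v$ with $Q^Tv=0$. We may assume $Fv\ne0$. Put $B=F^TF$ and $u=B^qv$. Then $\Theta^TFu=Y^Tv=0$.

The numbers $\beta_j=v^TB^jv$ are positive, and $\beta_j^2\le\beta_{j-1}\beta_{j+1}$ by Cauchy–Schwarz. Hence

$$\|Fv\|^2=\frac{\beta_1}{\beta_0}\le\frac{\beta_{2q+1}}{\beta_{2q}}=\frac{\|Fu\|^2}{\|u\|^2}\le\rho^2.\qquad\square$$

The second proposition uses two calculus facts. For $s>0$ and $y\in\mathbb R^l$, let $\varphi(y)=s^{-l/2}e^{-\|y\|^2/(2s)}$. If $g$ is a standard Gaussian vector, $A$ is a matrix with $l$ rows, and $\gamma\sim\mathcal N(0,1)$, then

$$\mathbb E\,\varphi(Ag)=\det(sI_l+AA^T)^{-1/2},\qquad \mathbb E|\gamma|^l\ge(l/e)^{l/2}.\tag{4}$$

The identity follows by diagonalizing $AA^T$ and using $\mathbb Ee^{-t\gamma^2/2}=(1+t)^{-1/2}$. The inequality follows from Stirling's lower bound, which gives $\mathbb E|\gamma|^l=2^{l/2}\Gamma(\frac{l+1}2)/\sqrt\pi\ge\sqrt{2/e}\,(\frac{l+1}{e})^{l/2}$, and from $(1+1/l)^l\ge2$.

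**Proposition 2.** *If $F$ is fixed and $\Theta$ is standard Gaussian, then*

$$\mathbb E\,\rho^{l/2}\le\big(e\|F\|_F^2/l\big)^{l/4}.$$

*Proof.* Let $g\in\mathbb R^d$ be standard Gaussian and independent of $\Theta$. We evaluate

$$J=\mathbb E\big[\|Fg\|^l\,\varphi(\Theta^TFg)\big]$$

in two orders, which is allowed because the integrand is nonnegative.

*Integrate over $\Theta$ first.* Given $g$, the vector $\Theta^TFg$ has law $\mathcal N(0,\|Fg\|^2I_l)$. By Eq. (4),

$$J=\mathbb E\,\frac{\|Fg\|^l}{(s+\|Fg\|^2)^{l/2}}\le1.\tag{5}$$

*Integrate over $g$ first.* Fix $\Theta$, and let $v$ attain the maximum in Eq. (3). Write $g=\gamma v+h$ with $h\perp v$, so that $\gamma\sim\mathcal N(0,1)$ is independent of $h$. Since $\Theta^TFv=0$, the factor $\varphi(\Theta^TFg)$ does not depend on $\gamma$. For the other factor, the symmetry of $\gamma$ and the convexity of $\|\cdot\|^l$ give

$$\mathbb E_\gamma\|Fg\|^l=\mathbb E_\gamma\frac{\|\gamma Fv+Fh\|^l+\|\gamma Fv-Fh\|^l}{2}\ge\rho^l\,\mathbb E|\gamma|^l.$$

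Put $W=\det(sI_l+\Theta^TFF^T\Theta)^{1/2}$. Averaging over $h$ with Eq. (4), and then over $\Theta$, we get

$$J\ge(l/e)^{l/2}\,\mathbb E[\rho^l/W].\tag{6}$$

*Combine the two.* The determinant of a positive definite matrix is at most the product of its diagonal entries, and the columns $\theta_j$ of $\Theta$ are independent. Thus

$$(\mathbb EW)^2\le\mathbb EW^2\le\prod_{j=1}^l\mathbb E\big(s+\|F^T\theta_j\|^2\big)=(s+\|F\|_F^2)^l.$$

By Cauchy–Schwarz and Eqs. (5) and (6),

$$(\mathbb E\rho^{l/2})^2\le\mathbb E[\rho^l/W]\cdot\mathbb EW\le\big(e(s+\|F\|_F^2)/l\big)^{l/2}.$$

Let $s\to0$. $\square$

We can now prove the main theorem.

**Theorem 1.** *Let $G$ be the output of Algorithm 1, with either map in Eq. (1) and any $q\ge0$. For all $\delta\in(0,1)$ and $p>0$, with failure probability at most $\delta+e^{-p}$,*

$$\|K-GG^T\|\le\Big(2+\sqrt{2\ln(1/\delta)}\Big)\frac n{\sqrt d}+2e^{1+4p/l}\,\frac nl.\tag{7}$$

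*In particular, if $d=\Omega(l^2)$, $\delta$ is fixed and $p\le l$, then $\|K-GG^T\|=O(n/l)$.*

*Proof.* As in [Chen *et al.*, 2015], we separate sampling from compression. By Proposition 1,

$$\|K-GG^T\|\le\|K-FF^T\|+\rho^2.$$

For the first term, we use the scalar argument of [Rahimi and Recht, 2009]. Variances of independent terms add, and $\|Z_j\|_F\le\operatorname{Tr}Z_j$. So Eq. (2) gives

$$\big(\mathbb E\|K-FF^T\|\big)^2\le\mathbb E\|K-FF^T\|_F^2\le\sum_{j=1}^a\mathbb E\|Z_j\|_F^2\le\frac{4n^2}d.$$

Recall the bounded differences inequality [McDiarmid, 1989]. If a function of $a$ independent variables changes by at most $c$ when one variable is replaced, then it exceeds its mean by more than $t$ with probability at most $e^{-2t^2/(ac^2)}$. It applies to $\|K-FF^T\|$ with $c=2n/d$, because $0\preccurlyeq Z_j\preccurlyeq(2n/d)I$. Hence, with failure probability at most $\delta$,

$$\|K-FF^T\|\le\Big(2+\sqrt{2\ln(1/\delta)}\Big)\frac n{\sqrt d}.\tag{8}$$

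For the second term, condition on $F$ and recall that $\|F\|_F^2\le2n$. By Proposition 2 and Markov's inequality, $\rho^{l/2}\le e^p(2en/l)^{l/4}$ with failure probability at most $e^{-p}$. This is the bound $\rho^2\le2e^{1+4p/l}n/l$, and a union bound finishes the proof. $\square$

**Remark.** The original proof has failure probability $\delta+6e^{-p}$, where $p<l$ is an oversampling parameter. Theorem 1 covers that whole range, with constants independent of $n$, $d$, $q$ and the kernel. The bounded differences inequality serves only to obtain the dependence on $\delta$. Without it, Jensen's inequality already gives $\mathbb E\|K-GG^T\|\le2n/\sqrt d+2en/l$ for $l\ge4$.

This completes the proof of the main theorem, and we turn to Algorithm 2. For general subspaces, the Hadamard embedding needs logarithmic oversampling [Tropp, 2011]. Here the rows of $F$ are bounded, and the same exchange of integrals avoids that loss.

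**Theorem 2.** *Let $G$ be the output of Algorithm 2. There is an absolute constant $C$ such that, with failure probability at most $\delta+C/l$,*

$$\|K-GG^T\|\le\Big(C+\sqrt{2\ln(1/\delta)}\Big)\frac n{\sqrt d}+C\,\frac nl.$$

*In particular, the error is $O(n/l)$ when $d=\Omega(l^2)$ and $\delta$ is fixed.*

*Proof.* We use two standard inequalities.

- (Talagrand; see [Tao, 2012, Theorem 2.1.13].) If $f:\mathbb R^n\to\mathbb R$ is convex and $r$-Lipschitz, and $\epsilon$ is a uniform sign vector, then $\mathbb P(|f(\epsilon)-\mathbb Ef(\epsilon)|\ge t)\le C_0e^{-c_0t^2/r^2}$ for absolute constants $C_0,c_0>0$.
- ([Hoeffding, 1963].) If a fraction $\alpha$ of a population is marked, then the marked fraction in $l$ draws without replacement is below $\alpha-t$ with probability at most $e^{-2lt^2}$.

Fix $F$ and divide it by $\sqrt2$, so that its rows have norm at most 1. This rescaling and the padding affect only the constants. Put $r^2=\min\{l/512,\sqrt{c_0n}\}$. We show that $\rho<100\sqrt n/r$ with failure probability $O(1/l)$. Then $\rho^2=O(n/l+\sqrt n)$. Since $\sqrt n\le n/\sqrt d$, the theorem follows from Proposition 1 and Eq. (8).

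*A fixed vector.* Call $z\in\mathbb R^n$ *flat* if $\|z-w\|\le2\sqrt n$ for some $w$ with $\|w\|_\infty\le r$ and $\|w\|\ge100\sqrt n$. Fix such $z$ and $w$, and put $u=H^TDz$.

We have $\|H^Ty\|_1/n\le\|y\|$ for every $y$. So $\|H^TDw\|_1/n$ is a convex $r$-Lipschitz function of the signs. Its mean is at least $\|w\|/\sqrt3$ by Hölder's inequality, because each coordinate of $H^TDw$ has second moment $\|w\|^2$ and fourth moment at most $3\|w\|^4$. Thus, except with probability $C_0e^{-c_0n/r^2}$,

$$\|u\|_1/n\ge\|w\|/\sqrt3-3\sqrt n\ge\|z\|/2.$$

On this event, let $\alpha$ be the fraction of indices with $|u_j|\ge\|z\|/4$. Since $\|u\|^2=n\|z\|^2$, Cauchy–Schwarz gives $\frac12\le\frac14+\sqrt\alpha$, so $\alpha\ge1/16$. Each such index has $u_j^2\ge600n$. Except with probability $e^{-l/512}$, the matrix $S$ selects at least $l/32$ of them. By the choice of $r$,

$$\mathbb P_\Theta\big(\|\Theta^Tz\|^2\le8ln\big)\le(C_0+1)e^{-r^2}\quad\text{for every flat }z.\tag{9}$$

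*A fixed embedding.* Call $\Theta$ *bad* if $\rho\ge100\sqrt n/r$ and $\|\Theta^TF\|_F^2\le2ln$. Fix a bad $\Theta$ and a maximizer $v$ in Eq. (3). By Markov's inequality, the symmetric set

$$\mathcal C=\{h\in\mathbb R^d:\ \|Fh\|^2\le4n,\ \|\Theta^TFh\|^2\le8ln\}$$

has standard Gaussian measure at least $1/2$. For standard Gaussian $g$, the classical shift argument [Ledoux and Talagrand, 1991] gives

$$\mathbb P(g\in rv+\mathcal C)=e^{-r^2/2}\,\mathbb E\big[\cosh(rv^Tg)\mathbf 1_{\mathcal C}(g)\big]\ge\tfrac12e^{-r^2/2}.$$

For $g\in rv+\mathcal C$, the vector $Fg$ is flat (take $w=rFv$), and $\|\Theta^TFg\|^2\le8ln$. By Eq. (9), these two conditions hold together with probability at most $(C_0+1)e^{-r^2}$ over independent $\Theta$ and $g$. Therefore

$$\mathbb P(\Theta\text{ is bad})\le2(C_0+1)e^{-r^2/2}=O(1/l),$$

where we used $n\ge l$.

*The Frobenius condition.* The quantity $\|\Theta^TF\|_F^2$ is a sum of $l$ draws without replacement from the numbers $X_j=\|F^TDH_j\|^2$, where $H_j$ is column $j$ of $H$. For every $D$, these numbers average to $T=\|F\|_F^2\le n$. Each $DH_j$ is a uniform sign vector, so $\mathbb E(X_j-T)^2\le2\|FF^T\|_F^2\le2n^2$. Given $D$, the draws are nonpositively correlated. The sum thus has mean $lT$ and variance at most $2ln^2$. By Chebyshev's inequality, it exceeds $2ln$ with probability at most $2/l$. $\square$

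### 3.3 Impact on Learning Tasks

In this part, we recover the learning guarantee that [Chen *et al.*, 2015] derives by duality. For a feature map $\Phi$ and convex $M$-Lipschitz losses $\ell_i$, consider

$$\min_w\ \frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i\big(\langle w,\Phi(x_i)\rangle\big).$$

Let $L_K$ and $L_G$ be the optimal values for the exact kernel features and for the rows of $G$.

**Theorem 3.** *If $\|K-GG^T\|\le\eta$, then $L_G\le L_K+M^2\eta/(2\lambda n)$. For fixed $M$ and $\lambda$, the bound $\eta=O(n/l)$ therefore gives $L_G\le L_K+O(1/l)$.*

*Proof.* If $AA^*\preccurlyeq BB^*$, then $A=BU$ for some $U$ with $\|U\|\le1$ [Douglas, 1966]. Apply this to $K\preccurlyeq GG^T+\eta I$. The prediction vector of any $w$ can then be written as $Gu+\sqrt\eta\,y$ with $\|u\|^2+\|y\|^2\le\|w\|^2$. Passing from $w$ to $u$ raises the objective by at most $M\sqrt{\eta/n}\,\|y\|-\frac\lambda2\|y\|^2\le M^2\eta/(2\lambda n)$. $\square$

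### 3.4 Comparison of Proofs

The difficulty in Theorem 1 lies in the compression term. Table 1 lists what each route needs to bound it.

| Route | Main ingredients |
|---|---|
| [Chen *et al.*, 2015], through [Halko *et al.*, 2011] | Spectral splitting, structural perturbation bound, Gaussian pseudoinverse tails, Gaussian comparison and concentration |
| [Hinrichs *et al.*, 2021; Guédon *et al.*, 2026] | Splitting, smallest singular value bounds, norm bounds for structured Gaussian matrices |
| [Gordon, 1988] | Gaussian min–max comparison and concentration |
| [Mendelson, 2013] | Small-ball estimate and a uniform empirical process bound |
| PAC-Bayesian method | Entropy variational formula, exponential moment bound, control of the smoothing error |
| Proposition 2 | Eq. (4), convexity, Hadamard's determinant inequality, Cauchy–Schwarz |

Table 1: Ingredients used to bound the compression error.

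The shorter proof gives less information in one respect. Unlike the bounds of [Halko *et al.*, 2011], it does not quantify the gain from fast spectral decay or from increasing $q$. Neither gain is part of the $O(n/l)$ statement. In terms of $\|F\|_F$ alone, Proposition 2 is sharp up to the constant $e$, since a matrix $F$ with $l+1$ orthonormal columns has $\rho^2=1=\|F\|_F^2/(l+1)$.

## 4 Conclusion

In this paper, we gave an elementary proof of the $O(n/l)$ guarantee for TEFM-G. Monotonicity of Rayleigh quotients removes the power iterations, one Gaussian integral bounds the compression error, and a scalar argument bounds the sampling error. Averaging over an auxiliary Gaussian vector also gives the same rate for TEFM-S, without a logarithmic factor.

## References

[Audibert and Catoni, 2011] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 39(5), 2011.

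[Chen *et al.*, 2015] X. Chen, H. Yang, I. King, and M. R. Lyu. Training-efficient feature map for shift-invariant kernels. In *IJCAI*, 2015.

[Douglas, 1966] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the AMS*, 17, 1966.

[Epperly and Webber, 2026] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[Gordon, 1988] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, LNM 1317. Springer, 1988.

[Guédon *et al.*, 2026] O. Guédon, A. E. Litvak, K. Tatarko, and B.-H. Vritsiou. On random diameters of convex bodies. arXiv:2609.24131, 2026.

[Halko *et al.*, 2011] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

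[Hinrichs *et al.*, 2021] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich. Random sections of ellipsoids and the power of random information. *Transactions of the AMS*, 374, 2021. arXiv:1901.06639.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

[Mendelson, 2013] S. Mendelson. A remark on the diameter of random sections of convex bodies. arXiv:1312.3608, 2013.

[Oliveira, 2013] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

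[Pajor and Tomczak-Jaegermann, 1986] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 97, 1986.

[Rahimi and Recht, 2007] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

[Rahimi and Recht, 2009] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *Advances in Neural Information Processing Systems*, 2009.

[Szarek, 1978] S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. *Bulletin de l'Académie Polonaise des Sciences*, 26, 1978.

[Tao, 2012] T. Tao. *Topics in Random Matrix Theory*. American Mathematical Society, 2012.

[Tropp, 2011] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3, 2011.

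[Tropp, 2015] J. A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.

[Zhivotovskiy, 2021] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
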